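# Subdifferential Regularity of Compactly Epi-Lipschitzian Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounkhel and Thibault characterized the directional regularity of a directionally Lipschitzian function on a Gâteaux smooth Banach space by the closedness of its Hadamard subdifferential together with a domain condition. We show that this characterization holds for all lower semicontinuous compactly epi-Lipschitzian functions on a Banach space if and only if the Lipschitz functions on that space are densely Hadamard subdifferentiable. For these spaces and functions, if the subdifferential is nonempty and bounded, then the domain condition is superfluous and closedness is needed only up to a set of length zero. On Gâteaux smooth spaces and on Asplund spaces, the compactly epi-Lipschitzian property is also necessary for closedness along nets to survive smooth deformations with a Hilbert space parameter.

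*AMS subject classification:* 49J52, 58C20, 46B20.

*Keywords:* directional regularity, Hadamard subdifferential, compactly epi-Lipschitzian functions.

## 1 Introduction

The calculus of Clarke [8] and Rockafellar [20] gives exact formulas for functions that are H-directionally regular, that is, for which the generalized derivative $f^\uparrow(\bar x;\cdot)$ equals the lower Hadamard derivative $f^H(\bar x;\cdot)$. It is therefore useful to recognize this property from subgradients. In $\mathbb R^n$, a lower semicontinuous function with subgradients at $\bar x$ is regular there exactly when its Hadamard subdifferential $\partial^Hf$ is closed at $\bar x$ and a condition on horizon subgradients holds [21, Corollary 8.11].

Bounkhel and Thibault [6, Theorem 4.1] proved an infinite dimensional theorem of this kind. They assume that the Banach space $X$ has an equivalent Gâteaux smooth norm, that $f$ is lower semicontinuous and directionally Lipschitzian at $\bar x$, and that $\partial^Cf(\bar x)\neq\varnothing$. Regularity is then equivalent to the closedness of $\partial^Hf$ at $\bar x$, along nets or along sequences, together with
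$$\operatorname{dom}f^\uparrow(\bar x;\cdot)=\operatorname{dom}f^H(\bar x;\cdot).$$
They remark that the norm may be replaced by the assumption that $\partial^H$ is a presubdifferential on $X$, and they also treat Fréchet and proximal subgradients. Their paper [7] studies the regularity of sets.

Some extensions are implicit in the literature. Borwein and Ioffe [3] and Mordukhovich and Shao [19] represented Clarke normals by limits of elementary normals, in smooth spaces and in Asplund spaces respectively. Limits of normals to the compactly epi-Lipschitzian sets of Borwein and Strojwas [4] were studied by Loewen [17], Jourani and Thibault [16] and Ioffe [15]. In smooth or Asplund spaces, these tools extend the above equivalence to compactly epi-Lipschitzian functions, and its sufficiency part to all lower semicontinuous functions. We recover these extensions but do not claim them as new. Borwein, Fitzpatrick and Girgensohn [2] showed that even the graph of a convex subdifferential need not be norm × weak-star closed.

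Our aim is to determine what each hypothesis of the theorem is needed for. All functions below are lower semicontinuous.

* *The space.* The equivalence holds for all compactly epi-Lipschitzian functions on $X$ if and only if Lipschitz functions on $X$ are densely Hadamard subdifferentiable (Theorem 4.1). The proof of this statement uses no smooth norm, sum rule or mean value theorem in $X$.
* *The function.* On a Gâteaux smooth or Asplund space, every regular function that is not compactly epi-Lipschitzian has a regular $C^\infty$ deformation, with a Hilbert space parameter, whose subdifferential is not closed along nets (Theorem 4.2).
* *Closedness.* In the spaces of the first item, suppose $\partial^Hf(\bar x)\ne\varnothing$. If $f$ is directionally Lipschitzian, one may disregard a set of limits of subgradients of length zero. If $f$ is compactly epi-Lipschitzian and $\partial^Hf(\bar x)$ is bounded, one may also disregard the limits outside a weak-star neighbourhood of $\partial^Hf(\bar x)$, and drop the domain condition. Lipschitz continuity is then a conclusion (Theorem 4.3).
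* *The domain condition.* In the same spaces, of dimension at least two, consider the compactly epi-Lipschitzian functions having a given nonempty subdifferential $C$. The domain condition is superfluous for all of them exactly when $C$ is bounded or $C=X^*$ (Theorem 4.4).

To our knowledge the last two items are new even in $\mathbb R^n$.

Section 2 fixes the notation and the results we quote. Section 3 contains the arguments common to the three subdifferentials. We apply them to the Hadamard subdifferential in Section 4, and to the Fréchet and proximal subdifferentials in Section 5.

## 2 Preliminaries

Throughout, $X$ is a real Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (l.s.c.), and $f(\bar x)$ is finite. Closed unit balls are denoted by $\mathbb B$, with a subscript when needed. For any function $g$ we put $\operatorname{dom}g=\{g<+\infty\}$. The support function of $C\subset X^*$ is $\sigma_C$, with $\sigma_\varnothing=-\infty$. We give $X\times\mathbb R$ the sum norm and write
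$$S=\operatorname{epi}f,\qquad \bar z=(\bar x,f(\bar x)),\qquad U(\bar x,\delta)=\{x:\|x-\bar x\|\le\delta,\ |f(x)-f(\bar x)|\le\delta\}.$$
The notation $x\to^f\bar x$ means $x\to\bar x$ and $f(x)\to f(\bar x)$.

The lower Hadamard derivative is
$$f^H(x;h)=\liminf_{t\downarrow0,\ h'\to h}t^{-1}[f(x+th')-f(x)].$$
The function $f^\uparrow(\bar x;\cdot)$ is the one whose epigraph is the Clarke tangent cone
$$T=\Big\{e:\limsup_{z\to\bar z,\ t\downarrow0}t^{-1}[d_S(z+te)-d_S(z)]\le0\Big\}.$$
Restricting $z$ to $S$ gives the same cone [8]. The sets $\partial^Hf(\bar x)$ and $\partial^Cf(\bar x)$ consist of the continuous linear minorants of $f^H(\bar x;\cdot)$ and $f^\uparrow(\bar x;\cdot)$ respectively. We write $x^*\in\partial^Ff(x)$, resp. $x^*\in\partial^Pf(x)$, if
$$f(x+h)-f(x)-\langle x^*,h\rangle$$
is bounded below near $h=0$ by $-o(\|h\|)$, resp. by $-c\|h\|^2$ for some $c>0$. These four sets are convex, $\partial^P\subset\partial^F\subset\partial^H\subset\partial^C$, and they are empty outside $\operatorname{dom}f$.

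We call $f$ *H-directionally regular* at $\bar x$ if $f^H(\bar x;\cdot)=f^\uparrow(\bar x;\cdot)$. It is *directionally Lipschitzian* at $\bar x$ with respect to $h$ if the quotients $t^{-1}[f(x+th')-\alpha]$ are bounded above for $(x,\alpha)\in S$ near $\bar z$, $h'$ near $h$ and small $t>0$.

**Proposition 2.1** (see [8], [20]) *The function $f^\uparrow(\bar x;\cdot)$ is l.s.c., convex and at least $f^H(\bar x;\cdot)$. It is the support function of $\partial^Cf(\bar x)$ when this set is nonempty, as is the case if $f$ is Lipschitz near $\bar x$. If $f$ is directionally Lipschitzian at $\bar x$ with respect to some vector, then these vectors form the interior of $\operatorname{dom}f^\uparrow(\bar x;\cdot)$, and for each of them*
$$f^\uparrow(\bar x;h)=\limsup_{x\to^f\bar x,\ t\downarrow0}t^{-1}[f(x+th)-f(x)].$$

From now on $\partial$ stands for one of $\partial^H,\partial^F,\partial^P$.

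**Definition 2.1** We say that $\partial f$ is *topologically closed* at $\bar x$ if $\partial f(\bar x)$ contains the limit of every weak-star convergent net $x_j^*\in\partial f(x_j)$ with $x_j\to^f\bar x$. We denote by $L_\partial$ the set of limits obtained from sequences, and call $\partial f$ *sequentially closed* at $\bar x$ if $L_\partial\subset\partial f(\bar x)$.

**Definition 2.2** (see [4]) The function $f$ is *compactly epi-Lipschitzian* (CEL) at $\bar x$ if there are $r>0$ and a compact set $Q\subset X\times\mathbb R$ such that
$$S\cap(\bar z+r\mathbb B)+tr\mathbb B\subset S+tQ\qquad\text{for all }t\in\,]0,r[.$$

The next definition adapts terminology of Ioffe [13].

**Definition 2.3** We call $X$ a *$\partial$-subdifferentiability space* if, for every Lipschitz function $g$ on $X$, the set $\{x:\partial g(x)\ne\varnothing\}$ is dense.

We call $X$ *$\partial$-trustworthy* if the following holds. Let $f$ be l.s.c., let $g$ be convex and Lipschitz, let $f+g$ have a finite local minimum at $x_0$, and let $\varepsilon>0$. Then there are $x\in U(x_0,\varepsilon)$, $w\in x_0+\varepsilon\mathbb B$, $x^*\in\partial f(x)$ and a convex subgradient $w^*$ of $g$ at $w$ with $\|x^*+w^*\|\le\varepsilon$.

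Trustworthiness implies the first property: add $k\|\cdot-x_0\|$, with $k$ large, to a given Lipschitz function. We do not study the converse.

**Theorem 2.1** (see [3], [5], [10], [11]) *Spaces with an equivalent Gâteaux smooth norm are $\partial^H$-trustworthy. Asplund spaces are $\partial^F$-trustworthy, hence $\partial^H$-trustworthy. Hilbert spaces, and hence all finite dimensional spaces, are $\partial^P$-trustworthy.*

A *smooth deformation* is a $C^\infty$ map $\Phi:X\times Y\to X$, where $Y$ is a Hilbert space, such that $\Phi(x,0)=x$ for all $x$. A subset of $X^*$ has *length zero* if its one dimensional Hausdorff measure for the dual norm vanishes. Its image under a real Lipschitz function is then Lebesgue null.

## 3 General Results

Our first two lemmas are functional forms of known properties of CEL sets (compare [15], [16], [17]). We prove them in the form needed below.

**Lemma 3.1** *The following assertions are equivalent.*

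(a) *$f$ is CEL at $\bar x$.*

(b) *There are a finite dimensional subspace $F_0\subset X$, $m\ge1$ and $r>0$ such that, for $s\in S\cap(\bar z+r\mathbb B)$ and $e\in r\mathbb B$, one can find $p\in F_0\times\mathbb R$ and $s'\in S$ with $\|p\|\le m\|e\|$ and $\|s+e-p-s'\|\le\|e\|/2$.*

(c) *There are a finite dimensional subspace $F_0\subset X$, $M\ge1$ and $\delta>0$ such that, for $(x,\alpha)\in S\cap(\bar z+\delta\mathbb B)$ and $b\in\delta\mathbb B$, some $v\in F_0$ satisfies*
$$\|v\|\le M\|b\|,\qquad f(x+b+v)\le\alpha+M\|b\|.\tag{1}$$

**Proof** Assume (a). Cover $Q$ by finitely many balls of radius $r/2$, and choose $F_0$ so that $F_0\times\mathbb R$ contains their centres. Definition 2.2 with $t=\|e\|/r$ gives (b), with a smaller $r$.

Assume (b) and put $\delta=r/(2m+5)$. Starting from $s_0=(x,\alpha)$ and $e_0=(b,0)$, apply (b) repeatedly, with $e_{n+1}=s_n+e_n-p_n-s_{n+1}$. Then
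$$\|e_n\|\le2^{-n}\|b\|,\qquad\|s_{n+1}-s_n\|\le(m+2)2^{-n}\|b\|,$$
so all $s_n$ stay in $\bar z+r\mathbb B$. Since $S$ is closed, it contains $s_0+e_0-\sum p_n$. This gives (c) with $M=2m$.

Finally, (c) gives (a) with $Q$ a ball of $F_0\times\mathbb R$. ∎

If $\dim X<\infty$, then (c) holds with $v=-b$. If $f$ is directionally Lipschitzian with respect to $h$, then (c) holds with $F_0=\mathbb Rh$: take $v=th$ with $t$ a large fixed multiple of $\|b\|$. Whenever $f$ is CEL, $F_0,M,\delta$ will denote data as in (c).

**Lemma 3.2** *Let $f$ be CEL at $\bar x$.*

(a) *For $x\in U(\bar x,\delta/2)$ and $b\in X$ there is $v\in F_0$ with $\|v\|\le M\|b\|$ and $f^H(x;b+v)\le M\|b\|$. Consequently*
$$\|x^*\|\le M(1+\|x^*|_{F_0}\|)\qquad\text{for all }x^*\in\partial^Hf(x).\tag{2}$$

(b) *If $f^\uparrow(\bar x;h)\le\beta\in\mathbb R$ and $\varepsilon>0$, there is $\delta'>0$ such that*
$$\langle x^*,h\rangle\le\beta+M\varepsilon(2+\|x^*|_{F_0}\|)\qquad\text{for all }x\in U(\bar x,\delta'),\ x^*\in\partial^Hf(x).\tag{3}$$

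(c) *If $x_j\to^f\bar x$ and a net $x_j^*\in\partial^Hf(x_j)$ converges weak-star, its limit belongs to $\partial^Cf(\bar x)$.*

**Proof** For (a), apply (1) to $(x,f(x))$ and $tb$, divide by $t$, and let $t\downarrow0$, using the compactness of the balls of $F_0$.

In (b) we have $(h,\beta)\in T$. So for $x\in U(\bar x,\delta')$, with $\delta'$ small, and for small $t>0$, some $(x',\alpha')\in S$ lies within $\varepsilon t$ of $(x+th,f(x)+t\beta)$. Applying (1) there with $b=x+th-x'$ gives $v_t\in M\varepsilon\mathbb B_{F_0}$ such that
$$f(x+t(h+v_t))\le f(x)+t(\beta+2M\varepsilon).$$
Hence $f^H(x;h+v)\le\beta+2M\varepsilon$ for some $v\in M\varepsilon\mathbb B_{F_0}$, and (3) follows.

For (c), note that the restrictions $x_j^*|_{F_0}$ converge in norm. Pass to the limit in (3), and then let $\varepsilon\downarrow0$. ∎

The next two lemmas allow us to work on finite dimensional slices, an idea which underlies Ioffe's approximate subdifferential [14]. For a subspace $F$, write $f_{x,F}(v)=f(x+v)$, $v\in F$.

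**Lemma 3.3** *Let $f$ be CEL at $\bar x$, let $F\supset F_0$ be finite dimensional, and let $x_0\in U(\bar x,\delta/4)$. Let $\rho>0$ and let $q$ be Lipschitz on $\rho\mathbb B_F$, with $q(0)=0$ and*
$$f(x_0+v)+q(v)>f(x_0)\qquad\text{for all }v\in\rho\mathbb B_F\setminus\{0\}.$$
*Then*
$$\psi(y)=\min\{f(y+v)+q(v):v\in\rho\mathbb B_F\}$$
*is finite and Lipschitz near $x_0$. If $y_n\to x_0$ and $v_n$ attains the minimum for $y_n$, then $v_n\to0$ and $f(y_n+v_n)\to f(x_0)$.*

**Proof** The minimum is attained by compactness. Put $M'=M(1+\operatorname{Lip}q)$. By (1), $\psi(y)\le f(x_0)+M'\|y-x_0\|$ for $y$ near $x_0$. Lower semicontinuity then shows that each cluster point $v$ of $(v_n)$ satisfies $f(x_0+v)+q(v)\le f(x_0)$. Thus $v_n\to0$, and the same two bounds give $f(y_n+v_n)\to f(x_0)$.

Consequently, if $y,y'$ are near $x_0$ and $v$ is a minimizer for $y$, we may apply (1) at $(y+v,f(y+v))$ with $b=y'-y$. We obtain $w\in F_0$ with $v+w\in\rho\mathbb B_F$ and
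$$\psi(y')\le f(y'+v+w)+q(v+w)\le\psi(y)+M'\|y'-y\|.\qquad∎$$

**Lemma 3.4** *Let $X$ be a $\partial$-subdifferentiability space.*

(a) *Every bounded sequence in $X^*$ has a weak-star convergent subsequence.*

(b) *Let $f$ be CEL at $\bar x$ and let $F\supset F_0$ be finite dimensional. If $x_n\to^f\bar x$, $\xi_n\in\partial^Pf_{x_n,F}(0)$ and $\xi_n\to\xi$ in $F^*$, then $\xi=x^*|_F$ for some $x^*\in L_\partial$.*

**Proof** Part (a) is a classical argument (see [12]). Given a bounded sequence $(x_n^*)$, the function $p(x)=\limsup_n\langle x_n^*,x\rangle$ is convex and Lipschitz. Choose $x$ and $x^*$ with $-x^*\in\partial(-p)(x)$, so that $p'(x;\cdot)\le x^*$. Take a subsequence with $\langle x_{n_k}^*,x\rangle\to p(x)$. For all $h$ and $t>0$,
$$p(x)+t\limsup_k\langle x_{n_k}^*,h\rangle\le p(x+th).$$
Hence $\limsup_k\langle x_{n_k}^*,h\rangle\le\langle x^*,h\rangle$. Applying this to $\pm h$ proves (a).

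For (b), fix a large $n$ and a Euclidean norm $|\cdot|$ on $F$. For suitable $c,\rho>0$, Lemma 3.3 applies at $x_n$ with $q(v)=-\langle\xi_n,v\rangle+c|v|^2$. Near $x_n$, the resulting function $\psi$ agrees with a Lipschitz function on $X$. So there are points $y$ arbitrarily near $x_n$ at which some $y^*\in\partial\psi(y)$ exists.

Let $v$ be a minimizer for such a $y$. It is interior to $\rho\mathbb B_F$ when $y$ is close to $x_n$. Since $\psi\le f(\cdot+v)+q(v)$, with equality at $y$, we have $y^*\in\partial f(y+v)$. Moreover
$$\psi(y+w)\le\psi(y)+q(v-w)-q(v)\qquad\text{for small }w\in F,$$
so $y^*|_F=-q'(v)$. As $y\to x_n$, we have $y+v\to^fx_n$ and $-q'(v)\to\xi_n$.

We can therefore choose $u_n\to^f\bar x$ and $u_n^*\in\partial f(u_n)$ with $u_n^*|_F\to\xi$. This sequence is bounded by (2), and (a) completes the proof. ∎

We also need a version of the multidirectional mean value inequality of Clarke and Ledyaev [9] (see also [1]).

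**Lemma 3.5** *Let $X$ be $\partial$-trustworthy, let $s=(a,\alpha)\in S$, and let $D\subset X\times\mathbb R$ be nonempty, bounded and convex. Suppose that $t,\varepsilon>0$ and*
$$d_S(s+te)\ge2\varepsilon t\qquad\text{for all }e\in D.$$
*Put $R=t(\varepsilon+\sup_{e\in D}\|e\|)$ and suppose that $f$ is bounded below on $a+2R\mathbb B$. Then there are $x\in a+2R\mathbb B$ with $f(x)\le\alpha+2R$, and $x^*\in\partial f(x)$, such that*
$$\langle x^*,y\rangle-\gamma\ge\tfrac\varepsilon2\max\{1,\|x^*\|\}\qquad\text{for all }(y,\gamma)\in D.$$

**Proof** Put $D'=t(D+\varepsilon\mathbb B)$ and $\eta=\varepsilon t\le R$. On $D'$ we have $\|e\|\le R$ and $d_S(s+e)\ge\eta$. Let $\mu$ be a lower bound of $f$ on $a+2R\mathbb B$, and choose $k$ with $\alpha+2R-\mu\le k\eta/4$. The function
$$g(x)=\inf\{k\|x-a-\tau y\|-\tau\gamma:\tau\in[0,1],\ (y,\gamma)\in D'\}$$
is convex and $k$-Lipschitz, with $g\ge-R$ and $g(a)\le0$.

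Put $\lambda=\eta/(4R)$. By Ekeland's principle, some $x_1$ with $(f+g)(x_1)\le\alpha$ minimizes $f+g+\lambda\|\cdot-x_1\|$ over $a+2R\mathbb B$. In particular $f(x_1)\le\alpha+R$.

Consider $\tau,y,\gamma$ realizing the infimum $g(x_1)$ to within $\eta/4$. Then
$$f(x_1)+k\|x_1-a-\tau y\|\le\alpha+\tau\gamma+\eta/4,$$
so $\|x_1-a-\tau y\|\le\eta/4$. Thus $x_1$ is interior to $a+2R\mathbb B$. Also, the point $(x_1,\alpha+\tau\gamma+\eta/4)$ of $S$ lies within $\eta/2$ of $s+\tau(y,\gamma)$. It follows that $\eta\le\eta/2+(1-\tau)R$, that is, $\tau\le1-c$ with $c=\eta/(2R)$.

As $g$ and the functions defining it are $k$-Lipschitz, the bound $\tau\le1-c$ also holds for all sufficiently good approximate minimizers at points $w$ near $x_1$. For $(y',\gamma')\in D'$ we then have $\tau(y,\gamma)+c(y',\gamma')\in[0,1]D'$. Hence $g(w+cy')\le g(w)-c\gamma'$, and every subgradient $w^*$ of $g$ at such a $w$ satisfies $\langle w^*,y'\rangle\le-\gamma'$.

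Trustworthiness now provides $x$ as in the statement, $x^*\in\partial f(x)$ and such a $w^*$, with $\|x^*+w^*\|\le2\lambda$. Therefore $\langle x^*,y'\rangle-\gamma'\ge-\varepsilon t/2$ on $D'$. The definition of $D'$ gives the conclusion. ∎

**Proposition 3.1** *Assume either that $X$ is $\partial$-trustworthy, or that $X$ is a $\partial$-subdifferentiability space and $f$ is CEL at $\bar x$. Then*
$$f^\uparrow(\bar x;h)\le\sigma_{L_\partial}(h)\qquad\text{for all }h\in\operatorname{cl}\operatorname{dom}f^\uparrow(\bar x;\cdot).$$

**Proof** Let $\beta<f^\uparrow(\bar x;h)$ be real, so that $e=(h,\beta)\notin T$. There are $\varepsilon>0$, $t_n\downarrow0$ and $s_n=(a_n,\alpha_n)\to\bar z$ in $S$ with $d_S(s_n+t_ne)\ge4\varepsilon t_n$. Choose $e_1=(h_1,\beta_1)\in T$ with $\|h_1-h\|\le\varepsilon$. For large $n$, the definition of $T$ gives
$$d_S(s_n+t_n(e-\tau e_1))\ge3\varepsilon t_n\qquad\text{for all }\tau\in[0,1].$$
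Let $D$ be the segment joining $e$ to $(0,\beta-\beta_1)$. Each of its points is within $\varepsilon$ of some $e-\tau e_1$. Hence $d_S(s_n+t_nd)\ge2\varepsilon t_n$ for $d\in D$.

In the first case we apply Lemma 3.5; note that $f$ is bounded below near $\bar x$. We obtain points $x_n$, with $x_n\to^f\bar x$ by lower semicontinuity, and $x_n^*\in\partial f(x_n)$. The two endpoints of $D$ give
$$\langle x_n^*,h\rangle\ge\beta,\qquad\tfrac\varepsilon2\|x_n^*\|\le\beta_1-\beta.$$
By Lemma 3.4(a), some $x^*\in L_\partial$ satisfies $\langle x^*,h\rangle\ge\beta$.

In the second case, put $F=F_0+\mathbb Rh$, so that $D\subset F\times\mathbb R$. Passing to a slice of $S$ can only increase distances. So Lemma 3.5 applies in $F$, with $\partial^P$, to $f_{a_n,F}$ at $(0,\alpha_n)$. We get $x_n\to^f\bar x$ and a bounded sequence $\xi_n\in\partial^Pf_{x_n,F}(0)$ with $\langle\xi_n,h\rangle\ge\beta$. Lemma 3.4(b), applied to a convergent subsequence, gives the same conclusion. ∎

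The next result says that limits of subgradients cannot move away from a bounded subdifferential without taking intermediate positions. It is in the spirit of Malý's Darboux theorem for gradients [18].

**Proposition 3.2** *Let $X$ be a $\partial$-subdifferentiability space and let $f$ be CEL at $\bar x$. Let $C\subset\partial^Hf(\bar x)$ be nonempty, convex and weak-star compact. Suppose that $W\cap(L_\partial\setminus C)$ has length zero for some weak-star open set $W\supset C$. Then $f$ is Lipschitz near $\bar x$ and $f^\uparrow(\bar x;\cdot)\le\sigma_C$.*

**Proof** Fix $h\in X$. By compactness, there are a finite dimensional $F\supset F_0+\mathbb Rh$ and $r_0>0$ such that $W$ contains every $x^*$ with
$$\Delta(x^*):=\operatorname{dist}(x^*|_F,C|_F)<r_0.$$
The function $\Delta$ is Lipschitz and vanishes on $C$. Hence $\Delta(L_\partial)\cap\,]0,r_0[$ is Lebesgue null, and we can choose an arbitrarily small $r>0$ outside $\Delta(L_\partial)$. No element of $L_\partial$ then restricts to a boundary point of the compact convex set $K=C|_F+r\mathbb B_{F^*}$.

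For $v\in F$ put
$$q(v)=\sigma_K(-v)=\sigma_C(-v)+r\|v\|.$$
Pick $p\in C$. Since $p\in\partial^Hf(\bar x)$ and $F$ is finite dimensional, there is $\rho>0$ with
$$f(\bar x+v)-f(\bar x)\ge\langle p,v\rangle-\tfrac r2\|v\|\qquad\text{for all }v\in\rho\mathbb B_F.$$
As $q(v)\ge-\langle p,v\rangle+r\|v\|$, Lemma 3.3 applies at $x_0=\bar x$.

We claim that $v=0$ is the only minimizer for $\psi(y)$ when $y$ is near $\bar x$. Otherwise there are $y_n\to\bar x$ with minimizers $v_n\ne0$. By Lemma 3.3, $v_n\to0$ and $y_n+v_n\to^f\bar x$. Apply the $\partial^P$-trustworthiness of $F$ to $f_{y_n,F}+q$ at $v_n$. We obtain $x_n\to^f\bar x$, $\xi_n\in\partial^Pf_{x_n,F}(0)$, and subgradients $\eta_n$ of $q$ at points $w_n\ne0$, with $\xi_n+\eta_n\to0$.

The point $-\eta_n$ maximizes the nonzero linear form $\langle\cdot,-w_n\rangle$ over $K$, so it lies on the boundary of $K$. A subsequence of $(\xi_n)$ therefore converges to a boundary point of $K$. This contradicts Lemma 3.4(b) and the choice of $r$.

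Thus $f=\psi$ near $\bar x$, and $f$ is Lipschitz there. For $y$ near $\bar x$ and small $t>0$,
$$f(y+th)=\psi(y+th)\le f(y)+q(-th)=f(y)+t(\sigma_C(h)+r\|h\|).$$
So $f^\uparrow(\bar x;h)\le\sigma_C(h)+r\|h\|$, and we let $r\downarrow0$. ∎

We finish the section by showing that the CEL property can be read from closedness. The first step of the proof of (b)⇒(a) is a functional form of Ioffe's dual criterion [15].

**Proposition 3.3** *Let $X$ be $\partial$-trustworthy. The following assertions are equivalent.*

(a) *$f$ is CEL at $\bar x$ and $\partial f$ is topologically closed at $\bar x$.*

(b) *$\partial(f\circ\Phi)$ is topologically closed at $(\bar x,0)$ for every smooth deformation $\Phi$.*

*If $X$ is separable, it suffices to take $Y=\ell_2$ in* (b).

**Proof** (a)⇒(b). The map $(x,y)\mapsto(\Phi(x,y),y)$ is a $C^\infty$ diffeomorphism near $(\bar x,0)$. So, for $z$ near this point,
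$$\partial(f\circ\Phi)(z)=\Phi'(z)^*\partial f(\Phi(z)).$$
Let $z_j\to^{f\circ\Phi}(\bar x,0)$ and $x_j^*\in\partial f(\Phi(z_j))$, and suppose $\Phi'(z_j)^*x_j^*\to z^*$ weak-star. The operators $A_j=D_x\Phi(z_j)$ tend to $I$ in norm, and (2) eventually gives
$$\|x_j^*\|\le M\big(1+\|(A_j^*x_j^*)|_{F_0}\|+\|A_j-I\|\,\|x_j^*\|\big).$$
Hence $(x_j^*)$ is eventually bounded. It therefore converges weak-star to the first component $x^*$ of $z^*$. By (a), $x^*\in\partial f(\bar x)$, and $z^*=\Phi'(\bar x,0)^*x^*$.

(b)⇒(a). The choice $\Phi(x,y)=x$ shows that $\partial f$ is topologically closed at $\bar x$. Suppose that $f$ is not CEL there.

*Step 1.* We show that for every finite dimensional $F$ and every $\kappa\in\,]0,1[$ there are $x\in U(\bar x,\kappa)$ and $x^*\in\partial f(x)$ with
$$1+\|x^*|_F\|\le\kappa\|x^*\|.\tag{4}$$
Put $m=2/\kappa$. As Lemma 3.1(b) fails, there are $s\in S$ arbitrarily near $\bar z$ and arbitrarily small $e\neq0$ such that, with $t=\|e\|$,
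$$d_S(s+td)\ge t/2\qquad\text{for all }d\in D:=e/t+m\mathbb B_{F\times\mathbb R}.$$
Lemma 3.5, with $\varepsilon=1/4$, gives $x\in U(\bar x,\kappa)$ and $x^*\in\partial f(x)$ such that $(x^*,-1)$ is nonnegative on $D$. Thus $m\max\{1,\|x^*|_F\|\}\le\max\{1,\|x^*\|\}$, which implies (4).

*Step 2.* Put $\kappa_n=2^{-n^2}$. Let $\Gamma_n$ index the triples $(x_j,x_j^*,w_j^*)$ with
$$x_j\in U(\bar x,\kappa_n),\qquad x_j^*\in\partial f(x_j),\qquad w_j^*\in X^*,\qquad 1+\|w_j^*\|\le\kappa_n\|x_j^*\|.$$
By (4) and the Hahn–Banach theorem, for each finite dimensional $F$ some $x_j^*-w_j^*$ vanishes on $F$. Hence
$$0\in\operatorname{cl}^*\{x_j^*-w_j^*:j\in\Gamma_n\}.\tag{5}$$
If $X$ is separable, every subset of $X^*$ is weak-star separable, and we replace $\Gamma_n$ by a countable subset still satisfying (5). Choose $u_j\in X$ with $\langle x_j^*,u_j\rangle=1$ and $\|u_j\|\le2/\|x_j^*\|$. Then
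$$(1+\|w_j^*\|)\|u_j\|\le2\kappa_n\qquad\text{for }j\in\Gamma_n.$$

*Step 3.* Let $\Gamma$ be the disjoint union of $\{0\}$ and the sets $\Gamma_n$, $n\ge1$. Let $Y=\ell_2(\Gamma)$, with orthonormal basis $(e_j)$. Fix a $C^\infty$ function $\chi$ equal to $1$ on $]-\infty,1/2]$ and to $0$ on $[1,\infty[$. For $j\in\Gamma_n$ put
$$y_j=2^{-n}e_j,\qquad\chi_j(y)=\chi(4^{n+2}\|y-y_j\|^2).$$
The supports of the $\chi_j$ are pairwise disjoint and miss the line $\mathbb Re_0$. For fixed $n$ they are uniformly separated. Define
$$\Phi(x,y)=x+\sum_{n\ge1}\sum_{j\in\Gamma_n}\chi_j(y)\big[\langle e_0,y\rangle-\langle w_j^*,x-x_j\rangle\big]u_j.$$
On bounded sets, the $k$-th derivative of the $n$-th inner sum is $O(2^{kn}\kappa_n)$. So $\Phi$ is $C^\infty$. Also $\Phi(x,y)=x$ for $y\in\mathbb Re_0$, so $\Phi$ is a smooth deformation.

Near $z_j=(x_j,y_j)$ the map $\Phi$ is affine, and $\Phi(z_j)=x_j$. Consequently
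$$(x_j^*-w_j^*,e_0)=\Phi'(z_j)^*x_j^*\in\partial(f\circ\Phi)(z_j).$$
For each $n$ and each weak-star neighbourhood $V$ of $0$, use (5) to select $j\in\Gamma_n$ with $x_j^*-w_j^*\in V$. This defines a net along which $z_j\to^{f\circ\Phi}(\bar x,0)$ and the displayed subgradients tend weak-star to $(0,e_0)$. But $f\circ\Phi$ is constant on $\{\bar x\}\times\mathbb Re_0$, so $(0,e_0)\notin\partial^H(f\circ\Phi)(\bar x,0)$. This contradicts (b). ∎

## 4 H-Regularity

In this section $L=L_{\partial^H}$. We use the following domain condition, which is implied by the equality of domains in [6]:
$$\operatorname{dom}f^H(\bar x;\cdot)\subset\operatorname{cl}\operatorname{dom}f^\uparrow(\bar x;\cdot).\tag{DC}$$
Our first theorem identifies the spaces in which the characterization is valid. It does not assume $\partial^Cf(\bar x)\ne\varnothing$.

**Theorem 4.1** *Consider the assertions*

(i) *$f$ is H-directionally regular at $\bar x$;*

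(ii) *$\partial^Hf$ is topologically closed at $\bar x$ and* (DC) *holds;*

(iii) *$\partial^Hf$ is sequentially closed at $\bar x$ and* (DC) *holds.*

*If $X$ is a $\partial^H$-subdifferentiability space and $f$ is CEL at $\bar x$, they are equivalent. In every other Banach space there are a Lipschitz function and a point for which* (ii) *and* (iii) *hold but* (i) *fails. If $X$ is $\partial^H$-trustworthy, then* (ii)⇒(iii)⇒(i) *for every l.s.c. function $f$.*

**Proof** Regularity gives (DC) and $\partial^Hf(\bar x)=\partial^Cf(\bar x)$. For CEL functions, (i)⇒(ii) thus follows from Lemma 3.2(c). The implication (ii)⇒(iii) is trivial.

Assume (iii), in either of the two settings. If $f^H(\bar x;h)<+\infty$, then (DC), Proposition 3.1 and closedness give
$$f^\uparrow(\bar x;h)\le\sigma_L(h)\le f^H(\bar x;h).$$
The inequality between the outer terms is trivial for all other $h$. So (i) holds.

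If $X$ is not a $\partial^H$-subdifferentiability space, some Lipschitz function $f$ has no Hadamard subgradient on a neighbourhood of some point $\bar x$. Closedness holds vacuously, and both domains equal $X$. Yet $\partial^Cf(\bar x)\ne\varnothing=\partial^Hf(\bar x)$, so (i) fails. ∎

A particular function can satisfy (ii) without being CEL, as the indicator of $\{0\}$ in $\ell_2$ shows. The next theorem says that this never persists under all smooth deformations.

**Theorem 4.2** *Let $X$ be $\partial^H$-trustworthy, for instance Gâteaux smooth or Asplund. Then $f$ is both H-directionally regular and CEL at $\bar x$ if and only if* (DC) *holds and $\partial^H(f\circ\Phi)$ is topologically closed at $(\bar x,0)$ for every smooth deformation $\Phi$.*

*In particular, if $f$ is H-directionally regular but not CEL at $\bar x$, then some $f\circ\Phi$ satisfies* (i) *but not* (ii) *at $(\bar x,0)$.*

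**Proof** The equivalence follows from Proposition 3.3 and Theorem 4.1. For the last assertion, note that $f\circ\Phi$ is obtained from $(x,y)\mapsto f(x)$ by a local $C^1$ change of variables. Its two directional derivatives at $(\bar x,0)$ are therefore those of $f$ at $\bar x$ composed with $\Phi'(\bar x,0)$. So $f\circ\Phi$ is regular whenever $f$ is. ∎

We now weaken the closedness requirement.

**Theorem 4.3** *Let $X$ be a $\partial^H$-subdifferentiability space and suppose that $C=\partial^Hf(\bar x)$ is nonempty.*

(a) *Suppose that $f$ is CEL at $\bar x$, that $C$ is bounded, and that $W\cap(L\setminus C)$ has length zero for some weak-star open set $W\supset C$. Then $f$ is Lipschitz near $\bar x$ and H-directionally regular at $\bar x$.*

(b) *Suppose that $f$ is directionally Lipschitzian at $\bar x$. Then $f$ is H-directionally regular at $\bar x$ if and only if* (DC) *holds and $L\setminus C$ has length zero.*

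**Proof** In (a), $C$ is convex and weak-star compact. Proposition 3.2 gives the Lipschitz property and $f^\uparrow(\bar x;\cdot)\le\sigma_C\le f^H(\bar x;\cdot)$.

In (b), necessity follows from Theorem 4.1. For sufficiency, we first show that
$$f^\uparrow(\bar x;h)\le\sigma_C(h)\qquad\text{for all }h\in\operatorname{int}\operatorname{dom}f^\uparrow(\bar x;\cdot).\tag{6}$$
We may suppose $h\ne0$, and take $F_0=\mathbb Rh$. Let $\sigma_C(h)<\gamma<f^\uparrow(\bar x;h)$. By Proposition 2.1, there are $x_n\to^f\bar x$ and $t_n\downarrow0$ such that
$$\varphi_n(s):=f(x_n+sh)-\gamma s\qquad\text{satisfies}\qquad\varphi_n(t_n)>\varphi_n(0).$$
Any $p\in C$ has $\langle p,h\rangle<\gamma$. Hence $f(\bar x-\tau h)+\gamma\tau>f(\bar x)$ for every small $\tau>0$. For such $\tau$, lower semicontinuity gives $\varphi_n(-\tau)>\varphi_n(0)$ for large $n$.

The function $\varphi_n$ then attains its minimum over $[-\tau,t_n]$ at an interior point $s$, and $f(x_n+sh)\le f(x_n)+\gamma s$. Letting $\tau\downarrow0$ and $n\to\infty$ diagonally, we get points $x_k'\to^f\bar x$ at which the form $th\mapsto\gamma t$ belongs to $\partial^Pf_{x_k',F_0}(0)$. By Lemma 3.4(b), some $x^*\in L$ has $\langle x^*,h\rangle=\gamma$, and $x^*\notin C$ since $\gamma>\sigma_C(h)$.

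If (6) failed, the image of $L\setminus C$ under $\langle\cdot,h\rangle$ would thus contain an interval, which is impossible. This proves (6).

Now let $f^H(\bar x;h)<+\infty$ and fix $h_0\in\operatorname{int}\operatorname{dom}f^\uparrow(\bar x;\cdot)$. By (DC), the vectors $h_t=(1-t)h+th_0$, $0<t\le1$, belong to this interior. Lower semicontinuity, (6) and the convexity of $\sigma_C$ give
$$f^\uparrow(\bar x;h)\le\liminf_{t\downarrow0}\sigma_C(h_t)\le\sigma_C(h)\le f^H(\bar x;h).\qquad∎$$

The boundedness in Theorem 4.3(a) is essentially the only circumstance in which (DC) can be omitted.

**Theorem 4.4** *Let $X$ be a $\partial^H$-subdifferentiability space with $\dim X\ge2$. Let $C\neq\varnothing$ be the Hadamard subdifferential, at some point, of an l.s.c. function that is CEL at that point.*

(a) *Suppose that $C$ is bounded or $C=X^*$. If $f$ is CEL at $\bar x$, $\partial^Hf(\bar x)=C$, and $\partial^Hf$ is sequentially closed at $\bar x$, then $f$ is H-directionally regular at $\bar x$.*

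(b) *In all other cases there is a continuous function $f$, CEL at $0$, such that $\partial^Hf(0)=C$ and $\partial^Hf$ is topologically closed at $0$, but $f$ is not H-directionally regular at $0$.*

**Proof** The bounded case of (a) follows from Theorem 4.3(a). If $C=X^*$, then $f^H(\bar x;h)=+\infty$ for $h\ne0$, and $f^H(\bar x;0)\ge0\ge f^\uparrow(\bar x;0)$. So $f$ is regular.

We prove (b). The set $C$ is convex and weak-star closed. After a translation we may assume $0\in C$, so that $\sigma:=\sigma_C\ge0$. By Lemma 3.2(a), there are a finite dimensional $F_0$ and $M\geq 1$ such that
$$\text{for each }b\in X,\ \text{some }v\in F_0\text{ satisfies }\|v\|\le M\|b\|,\quad\sigma(b+v)\le M\|b\|.\tag{7}$$
In particular (2) holds on $C$.

Take $x_n^*\in C$ with $\|x_n^*\|\to\infty$, and let $a^*$ be a weak-star cluster point of $x_n^*/\|x_n^*\|$. Then $a^*\ne0$ by (2), and $\mathbb R_+a^*\subset C$. Hence $\operatorname{dom}\sigma\subset\{a^*\le0\}$.

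As $C\ne X^*$, there is $h_0\ne0$ with $\sigma(h_0)<+\infty$. As $\dim X\ge2$, we can choose $u\notin\mathbb Rh_0$ with $\langle a^*,u\rangle=1$, and then $\ell\in X^*$ with
$$\langle\ell,u\rangle=0,\qquad\langle a^*+\ell,h_0\rangle=1.$$

*An auxiliary function.* Put
$$g_1(x)=\inf_y\{\sigma(y)+\|x-y\|^{1/2}\},\qquad g_2(x)=\max\{\langle a^*,x\rangle,0\}^{1/4},\qquad g=\max\{g_1,g_2\}.$$
These functions are continuous and $0\le g_1\le\|\cdot\|^{1/2}$. Each of them satisfies
$$g(x+h)\le g(x)+\sigma(h)\qquad\text{for all }x,h.\tag{8}$$
Thus $\partial^Hg(x)\subset C$ for all $x$.

Furthermore, $g_1(x)\ge\langle p,x\rangle$ whenever $p\in C$ and $\|p\|^2\|x\|\le1$. Indeed, if $\|x-y\|^{1/2}\ge\|p\|\|x\|$, use $\sigma(y)\ge0$. Otherwise $\|x-y\|^{1/2}\ge\|p\|\|x-y\|$, and we use $\sigma(y)\ge\langle p,y\rangle$.

*The perturbation.* Take a strictly decreasing sequence $t_n\to0$ such that $g_2(x_n)>g_1(x_n)$, where $x_n=t_nu$. Choose $r_n>0$ so that the balls $B_n'=x_n+2r_n\mathbb B$ are pairwise disjoint and $\sup_{B_n'}g_1<\inf_{B_n'}g_2$. They lie in $\{a^*>0\}$, and $r_n\to0$.

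On $B_n=x_n+r_n\mathbb B$, let $\theta(x)$ be the number $\langle\ell,x-x_n\rangle$ truncated to $[-m_n(x),m_n(x)]$, where
$$m_n(x)=\frac{r_n-\|x-x_n\|}{2\|u\|}.$$
Put $\theta=0$ elsewhere. Then $\theta$ is Lipschitz and $|\theta(x+su)-\theta(x)|\le|s|/2$.

The map $\Psi(x)=x+\theta(x)u$ sends each $B_n$ into itself and fixes all other points. It maps each line parallel to $u$ onto itself, with slopes between $1/2$ and $3/2$. Set $f=g\circ\Psi$. Then $f=g$ outside $\bigcup B_n$, and $f=(a^*+\theta)^{1/4}$ on $B_n'$.

*The function $f$ is CEL.* Given $x$ and $b$, take $v$ as in (7). There is $s$ with $|s|\le2\operatorname{Lip}(\theta)\|b+v\|$ and $\Psi(x+b+v+su)=\Psi(x)+b+v$. By (8),
$$f(x+b+v+su)\le f(x)+M\|b\|.$$
So Lemma 3.1(c) holds with the subspace $F_0+\mathbb Ru$.

*The subdifferential is closed.* We have $f\ge g_1$. Also $f=g\le\sigma$ on $\operatorname{dom}\sigma$, and $f(0)=0$. Hence $\partial^Hf(0)=C$ and $f^H(0;\cdot)\le\sigma$.

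If $x\ne0$ lies outside $\bigcup B_n$, then $f=g$ near $x$, so $\partial^Hf(x)\subset C$. If $x\in B_n$, then $f^H(x;-u)\le-\frac18f(x)^{-3}$, so
$$\langle x^*,u\rangle\ge\tfrac18f(x)^{-3}\qquad\text{for all }x^*\in\partial^Hf(x).$$
A weak-star convergent net of subgradients at points $x_j\to^f0$ must therefore eventually have $x_j\notin\bigcup B_n$. Its limit lies in $C$.

*Regularity fails.* Near $x_n$ we have $\theta=\langle\ell,\cdot-x_n\rangle$. So $f$ is differentiable at $x_n$, with
$$f'(x_n)=\tfrac14t_n^{-3/4}(a^*+\ell).$$
Suppose that $f^\uparrow(0;h_0)<+\infty$. Apply (3) to these derivatives, divide by $\frac14t_n^{-3/4}$, and let $n\to\infty$ and then $\varepsilon\downarrow0$. We get $\langle a^*+\ell,h_0\rangle\le0$, a contradiction. Hence
$$f^\uparrow(0;h_0)=+\infty>\sigma(h_0)\ge f^H(0;h_0).\qquad∎$$

Theorems 4.1 and 4.3 combine into the following statement, in which neither a Lipschitz assumption nor a domain condition appears.

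**Corollary 4.1** *Let $X$ be a $\partial^H$-subdifferentiability space and let $f$ be CEL at $\bar x$; both conditions are automatic if $\dim X<\infty$. If $\partial^Hf(\bar x)$ is nonempty and bounded, the following assertions are equivalent.*

(i) *$f$ is Lipschitz near $\bar x$ and H-directionally regular at $\bar x$;*

(ii) *$f$ is H-directionally regular at $\bar x$;*

(iii) *$\partial^Hf$ is topologically closed at $\bar x$;*

(iv) *$\partial^Hf$ is sequentially closed at $\bar x$;*

(v) *$L\setminus\partial^Hf(\bar x)$ has length zero.*

**Remark 4.1** Length zero cannot be replaced by small length. For $\varepsilon>0$, the function $f(x)=\varepsilon x^2\sin(1/x)$, with $f(0)=0$, has $\partial^Hf(0)=\{0\}$ and $L=[-\varepsilon,\varepsilon]$, and it is not regular at $0$. Nor can the nonemptiness of $\partial^Hf(\bar x)$ be dropped: for $f(x)=-|x|$ at $0$, one has $L=\{-1,1\}$.

## 5 Fréchet and Proximal Regularity

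Let $\partial$ now be $\partial^F$ or $\partial^P$. As in [6], $f$ is called *subdifferentially $\partial$-regular* at $\bar x$ if $\partial f(\bar x)=\partial^Cf(\bar x)$. This is automatic when $\partial^Cf(\bar x)$ is empty, so we assume throughout the section that it is not. The domain condition becomes
$$\operatorname{dom}\sigma_{\partial f(\bar x)}\subset\operatorname{cl}\operatorname{dom}f^\uparrow(\bar x;\cdot).\tag{9}$$

**Theorem 5.1** *Let $X$ be a $\partial$-subdifferentiability space and let $f$ be CEL at $\bar x$. Then $f$ is subdifferentially $\partial$-regular at $\bar x$ if and only if $\partial f$ is topologically closed at $\bar x$ and* (9) *holds. If $\partial f(\bar x)$ is nonempty and bounded,* (9) *may be omitted, and topological closedness implies that $f$ is Lipschitz near $\bar x$.*

*In every other Banach space the equivalence fails for some Lipschitz function. For $\partial=\partial^F$, the spaces in which it holds are exactly the Asplund spaces.*

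**Proof** Necessity follows from Lemma 3.2(c) and Proposition 2.1.

Conversely, closedness makes the convex set $C=\partial f(\bar x)$ weak-star closed and gives $L_\partial\subset C$. Under (9), Proposition 3.1 yields $f^\uparrow(\bar x;\cdot)\le\sigma_C$. If $C$ is nonempty and bounded, Proposition 3.2 yields the same inequality, and the Lipschitz property, without (9). In both cases $\partial^Cf(\bar x)\subset C$.

A Lipschitz function with no $\partial$-subgradient near $\bar x$ satisfies closedness and (9), but is not $\partial$-regular at $\bar x$.

Finally, Asplund spaces are $\partial^F$-subdifferentiability spaces by Theorem 2.1. For the converse, a continuous convex function $g$ is Fréchet differentiable wherever $\partial^F(-g)\ne\varnothing$, and its points of Fréchet differentiability form a $G_\delta$ set. ∎

Together with Proposition 3.3 and Theorem 2.1, this gives the counterpart of Theorem 4.2.

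**Theorem 5.2** *Let $\partial=\partial^F$ with $X$ Asplund, or $\partial=\partial^P$ with $X$ Hilbert. Let $f$ be l.s.c. with $\partial^Cf(\bar x)\ne\varnothing$. Then $f$ is both subdifferentially $\partial$-regular and CEL at $\bar x$ if and only if* (9) *holds and $\partial(f\circ\Phi)$ is topologically closed at $(\bar x,0)$ for every smooth deformation $\Phi$.*
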